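\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\T}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\pV}{\mathrm{pVal}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Minimax conditional randomisation tests\\with Gaussian graphical covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider conditional randomisation tests for a group of $t$ target covariates under a Gaussian graphical model with known graph and unknown parameters. The existing power guarantee for general graphs requires a signal of larger order than $\{(t+m)/n\}^{1/2}$, where $m$ counts the edges within the group. It also requires diagonal dominance, degrees $o(n)$, and $O(n)$ background covariates. We show that the minimax separation rate in Gaussian linear regression is $t^{1/4}/\sqrt n$ for every graph whose target degrees are at most $(1-\delta)n$, with any number of background covariates and without diagonal dominance. For signals with $k\le\sqrt t$ nonzero coefficients, the rate is $\{k\log(et/k^2)/n\}^{1/2}$. These rates are attained, adaptively in $k$, by randomising along a flow that preserves the sufficient statistic. When the degrees are at most a small multiple of $n$, the original residual rotation sampler is also rate optimal, even with one sweep. Both tests are valid in finite samples for every null response law. Lower bounds show that neither the rates nor the degree condition can be improved.
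\end{abstract}

\section{Introduction}

We study how weak the joint effect of a group of covariates can be while remaining detectable by an exact test. Let $Y$ be a real response, and divide the $p$ covariates into a target set $\T$ of size $t$ and a background set $\cS$ of size $s$. From $n$ independent observations, we test
\begin{equation}\label{eq:null}
H_0:\ Y\perp\!\!\!\perp X_\T\mid X_\cS .
\end{equation}
The covariates are Gaussian with unknown mean and unknown precision matrix $\Omega=(\omega_{jl})$. A known graph $G$ specifies which off-diagonal entries of $\Omega$ may be nonzero. We denote this model by $\mathcal M_G$, the neighbourhood of node $j$ by $N_j$, and the largest target degree by $\Delta=\max_{j\in\T}|N_j|$.

\citet{LXTH} introduced an exact conditional randomisation test (CRT) for this problem, the $G$-CRT. Under a Gaussian linear alternative with standardised target signal $r$, their Theorem~3 gives uniform consistency when
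\begin{equation}\label{eq:old}
nr^2\gg t+\sum_{j\in\T}|N_j\cap\T|,\qquad \max_{j\in\T}|N_j\cap\cS|=o(n),\qquad s=O(n),
\end{equation}
under spectral bounds and diagonal dominance of $\Omega_{\T\T}$. Their Theorem~1 obtains the optimal boundary $nr^2\asymp\sqrt t$ for a different test, but requires $p\le(1-\delta)n$. This leaves open whether an exact test can reach that boundary when $p>n$.

We show that it can. The paper makes three contributions.

\smallskip\noindent\textit{(i) Minimax rates for $G$-CRT.}
With a suitable statistic and any number of sweeps, $G$-CRT is uniformly consistent when
\[
nr^2\gg\sqrt t,\qquad \Delta=o(n).
\]
The number of edges and the background dimension do not enter, and a spectral bound replaces diagonal dominance. The target group may have any size $t=o(n^2)$, whereas \eqref{eq:old} forces $t=o(n)$. For $k$-sparse signals with $k\le\sqrt t$, the term $\sqrt t$ improves to $k\log(et/k^2)$.

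\smallskip\noindent\textit{(ii) Degrees proportional to the sample size.}
We construct a second exact test, the flow CRT, which attains the same rates whenever $\Delta\le(1-\delta)n$ for a fixed $\delta>0$. It adapts to unknown sparsity without loss of rate.

\smallskip\noindent\textit{(iii) Optimality.}
On every graph, these rates cannot be improved even if the covariate law is known. If $\Delta/n\to1$, there are graphs on which no valid test attains them.

\smallskip
Section~\ref{sec:review} recalls $G$-CRT, and Section~\ref{sec:con} defines our tests. Section~\ref{sec:power} contains the power results and Section~\ref{sec:disc} a discussion. All proofs are in the Appendix.

\subsection{Related literature}

The CRT is due to \citet{Candes}. Its power for targets of fixed dimension was analysed by \citet{WJ} and \citet{KR}. The work closest to ours is \citet{LXTH}. Their sampler comes from \citet{LLTH}, who used the hub-and-spoke scheme of \citet{BC} and proved rate optimality of a goodness-of-fit test for clique-star graphs.

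The form of our rates is familiar from signal detection \citep{VV,ITV,CCT,CCCTW}, as is the use of thresholding for sparse signals. Those papers either have no background covariates or project them out, which requires $s<n$. For a single coefficient, \citet{BFZ} showed that sparsity of a row of $\Omega$ permits inference with dense nuisance coefficients.

Several of our tools are borrowed. Learning a direction on one half of a sample and testing it on the other goes back to \citet{Cox}; see \citet{Tansey} and \citet{LKSS} for conditional independence. Sampling on orbits with Jacobian weights is used for Monte Carlo integration by \citet{RVE} and \citet{Thin}, and randomly placed windows by \citet{Neal}. Our analysis of a sweep adapts the forward--backward martingale decomposition of \citet{LZ}. The use of a random update order to control a triangular truncation follows \citet{OZ}.

\subsection{Notation}

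The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for arrays, and $\|\cdot\|_\op$ is the operator norm. From now on, $X$ and $Y$ denote the covariate matrix and response vector, and $\Var(Y)$ is the variance of one response. Column $j$ of $X$ is $X_j$, the remaining columns form $X_{-j}$, and $\nabla_j$ differentiates in column $j$. We write $x_+=\max(x,0)$.

To remove the means, we multiply each sample by a fixed matrix whose rows form an orthonormal basis of the orthogonal complement of the constant vector. The centred sample has $\nu$ rows, one fewer than the original sample. The rows of $X$ are then independent $\mathcal N_p(0,\Omega^{-1})$ vectors.

\section{$G$-CRT and conditional exchangeability}\label{sec:review}

Under $\mathcal M_G$, the conditional density of $X_\T$ given $X_\cS$ is
\begin{equation}\label{eq:p0}
p_0(x)\propto\exp\bigl\{-\tfrac12\tr(x\Omega_{\T\T}x^\top)-\tr(x\Omega_{\T\cS}X_\cS^\top)\bigr\}.
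\end{equation}
Under $H_0$, this is also its density given $(Y,X_\cS)$. It depends on the targets only through the sufficient statistic $\Psi=(\ip{X_j}{X_l}:j\in\T,\ l\in N_j\cup\{j\})$.

Let $P_j$ be the projection onto the column space of $X_{N_j}$, and put
\[
Q_j=I-P_j,\qquad R_j=Q_jX_j,\qquad d_j=\nu-|N_j|.
\]
The \emph{residual rotation} at $j$ replaces $R_j$ by a uniformly distributed vector of the same length in the range of $Q_j$. Equivalently, it redraws $X_j$ from its conditional law given $(X_{-j},P_jX_j,\|R_j\|)$. A sweep rotates each target once. $G$-CRT performs $L\ge1$ sweeps in a given order to reach a hub. From the hub, it performs $L$ sweeps in the reverse order, independently $M$ times, to obtain copies $\widetilde X_\T^{(1)},\ldots,\widetilde X_\T^{(M)}$.

Given scores $T_0$ for the observation and $T_1,\ldots,T_M$ for the copies, set
\begin{equation}\label{eq:pval}
\pV=\frac{1+\sum_{m=1}^M\mathbf 1\{T_m\ge T_0\}}{M+1}.
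\end{equation}
Under $\mathcal M_G$ and $H_0$, we have $\PP(\pV\le\alpha)\le\alpha$ whenever all candidates are scored by one fixed function of $(Y,x_\T,X_\cS)$ \citep[Proposition~3]{LXTH}.

\section{Constructions and exact validity}\label{sec:con}

Both tests use nodewise partial correlations. Call a target $j$ \emph{active} if $d_j\ge4$ and $Y$ is not in the column space of $X_{N_j\cap\cS}$. For active $j$, define
\[
U_j=\frac{R_j}{\|R_j\|},\qquad y_j=\frac{Q_jY}{\|Q_jY\|},\qquad \rho_j=\ip{U_j}{y_j},\qquad z_j=\sqrt{d_j}\,\rho_j .
\]
Fix a real sparsity parameter $k\in[1,\sqrt t]$. If $k=\sqrt t$, put $\lambda=0$ and $\eta(z)=z$. Otherwise put $\lambda=2\{\log(et/k^2)\}^{1/2}$ and use the smoothed soft threshold $\eta(z)=\int_0^z\chi(|x|-\lambda)\,dx$. Here $\chi(x)$ equals $0$ for $x\le0$, $3x^2-2x^3$ on $[0,1]$, and $1$ for $x\ge1$. In both cases $\eta$ is odd and twice continuously differentiable, vanishes on $[-\lambda,\lambda]$, and satisfies
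\begin{equation}\label{eq:eta}
0\le\eta'\le1,\qquad|\eta''|\le2,\qquad|z-\eta(z)|\le2\lambda .
\end{equation}

\subsection{$G$-CRT with a learned direction}

Split the observations into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and centre each half. On the first half, compute
\[
\widehat w_j=\eta(z_j)\,\varrho_j,\qquad \varrho_j=\frac{\|Q_jY\|}{\sqrt{d_j}\,\|R_j\|},
\]
with $\widehat w_j=0$ for inactive $j$. This is a thresholded version of $\widehat\beta_j=z_j\varrho_j=\ip{R_j}{Y}/\|R_j\|^2$, the coefficient of $X_j$ in the regression of $Y$ on $X_j$ and its neighbours. On the second half, run $G$-CRT with the score
\begin{equation}\label{eq:score}
T(x_\T)=\ip{Y}{x_\T\widehat w}.
\end{equation}
Conditional on the first half and the update order, this score is fixed. The test is therefore valid.

\subsection{The flow CRT}

The second construction uses the whole sample and moves all target columns at once. Hold $(Y,X_\cS)$ fixed, and define a vector field $V$ on target matrices with columns
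\begin{equation}\label{eq:field}
V_j=-\frac{\eta(z_j)}{\sqrt{d_j}}\,\|R_j\|\,(y_j-\rho_jU_j)
\end{equation}
for active $j$ and $V_j=0$ otherwise. Column $V_j$ turns $R_j$ so as to reduce $|\rho_j|$. The divergence of $V$ is the sum over active targets
\begin{equation}\label{eq:div}
\varphi=\sum_j\varphi_j,\qquad \varphi_j=\frac{d_j-1}{d_j}\,z_j\eta(z_j)-\Bigl(1-\frac{z_j^2}{d_j}\Bigr)\eta'(z_j).
\end{equation}
For $k=\sqrt t$, this is simply $\sum_j(z_j^2-1)$. Let $\Phi_a$ be the flow of $V$ at time $a$. By Liouville's formula, its Jacobian determinant is
\[
J_a(x)=\exp\int_0^a\varphi(\Phi_b x)\,db .
\]

\begin{algorithm}[htbp]
\caption{Flow CRT}\label{alg:flow}
\begin{itemize}
\item \textbf{Input:} Centred data $(Y,X)$, graph $G$, target set $\T$, $k\in[1,\sqrt t]$, and number of copies $M$.
\item \textbf{Step 1:} Draw $a_0$ uniformly from $[0,1/k]$ and form the hub $H=\Phi_{-a_0}X_\T$.
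\item \textbf{Step 2:} Draw $a_1,\ldots,a_M$ independently from the density proportional to $a\mapsto J_a(H)$ on $[0,1/k]$. The copies are $\widetilde X_\T^{(m)}=\Phi_{a_m}H$.
\item \textbf{Step 3:} Put $T_m=-\log J_{a_m}(H)$ for $m=0,\ldots,M$, and return \eqref{eq:pval}.
\end{itemize}
\end{algorithm}

The copies in Algorithm~\ref{alg:flow} depend on $Y$. This does not affect validity, because the argument conditions on $Y$.

\begin{proposition}\label{prop:valid}
Suppose the covariate law belongs to $\mathcal M_G$. Then:
\begin{enumerate}
\item For almost every $x$, the flow $\Phi_ax$ exists for all real $a$ and preserves $\Psi$.
\item Under $H_0$, the times $a_0,\ldots,a_M$ are i.i.d.\ conditional on $(Y,X_\cS,H)$.
\item Under $H_0$, $\PP(\pV\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$.
\end{enumerate}
\end{proposition}

\section{Power analysis}\label{sec:power}

For the power results only, assume a Gaussian linear model with unrestricted intercept. After centring,
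\[
Y=X_\T\beta_\T+X_\cS\beta_\cS+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N_\nu(0,I)\text{ independent of }X .
\]
As in \citet{LXTH}, the signal strength $r$ is defined by $r^2=\beta_\T^\top\Omega_{\T\T}^{-1}\beta_\T/\sigma^2$, where $\Omega_{\T\T}^{-1}$ is the conditional covariance of the targets given the background. Let $\bar\Omega=(\omega_{jl}/\sqrt{\omega_{jj}\omega_{ll}})_{j,l\in\T}$. For fixed $\kappa\ge2$, let $\Theta_k$ be the class of these models with covariate law in $\mathcal M_G$ and
\begin{equation}\label{eq:class}
\kappa^{-1}I\preceq\bar\Omega\preceq\kappa I,\qquad \Var(Y)\le\kappa\sigma^2,\qquad \min\{\|\beta_\T\|_0,\sqrt t\}\le k .
\end{equation}
The last condition is vacuous when $k=\sqrt t$. The background dimension, the background covariance and the regression of the targets on the background are otherwise unrestricted. Our tests do not use $\kappa$. Define
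\[
\psi_k=k\log(et/k^2),\qquad\text{so that }\psi_{\sqrt t}=\sqrt t\text{ and }\psi_1=\log(et).
\]
Throughout this section, $\alpha\in(0,1)$ and $M+1\ge1/\alpha$.

\subsection{Minimax rates for $G$-CRT}

\begin{theorem}\label{thm:gcrt}
Run $G$-CRT with the score \eqref{eq:score} and any $L\ge1$. Suppose that either the update order is uniformly random and independent of the data, or it is fixed and the strictly lower triangular part of $\bar\Omega$ in that order has operator norm at most $\kappa$. There is a constant $C$, depending only on $\kappa$, such that for all $n,s,t,G,k$ and every model in $\Theta_k$ with $r>0$,
\[
\PP(\pV>\alpha)\le\frac C\alpha\left\{\Bigl(\frac{\psi_k}{nr^2}\Bigr)^{1/4}+\Bigl(\frac\Delta n\Bigr)^{1/2}\right\}.
\]
\end{theorem}

Theorem~\ref{thm:gcrt} covers all models and update orders allowed by Theorem~3 of \citet{LXTH}. Their conditions bound $\Var(Y)/\sigma^2$ and require $\sum_{l\in\T\setminus\{j\}}|\omega_{jl}|/\omega_{jj}\le a<1$ for each target $j$. The entrywise absolute value of $\bar\Omega-I$ is then symmetric and similar to a nonnegative matrix with row sums at most $a$. Hence $\bar\Omega-I$ and all its triangular parts have operator norm at most $a$. Since $r$ is bounded, \eqref{eq:old} also implies $\Delta=o(n)$.

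Their proof couples the rotations to a Gaussian chain, and the coupling error involves $t+\sum_j|N_j\cap\T|$. We use no coupling. The score \eqref{eq:score} reduces the problem to showing that the sampler moves the single vector $X_\T\beta_\T$ by a distance of order $\sigma r\sqrt n$. A martingale decomposition of the first sweep gives this directly.

\subsection{Power of the flow CRT}

\begin{theorem}\label{thm:flow}
Fix $\delta\in(0,1)$. There is a constant $C$, depending only on $(\kappa,\delta)$, such that for all $n,s,t,k$, every graph with $\Delta\le(1-\delta)n$, and every model in $\Theta_k$ with $r>0$, Algorithm~\ref{alg:flow} satisfies
\begin{equation}\label{eq:flowpower}
\PP(\pV>\alpha)\le\frac C\alpha\Bigl(\frac{\psi_k}{nr^2}\Bigr)^{1/4}.
\end{equation}
\end{theorem}

For example, with $t=n^{3/2}$ targets of degree $n/2$ and any $s$, the flow CRT is uniformly consistent for $r\gg n^{-1/8}$. The next result removes the need to choose $k$.

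\begin{corollary}\label{cor:adapt}
For each integer $0\le i\le\log_2\sqrt t$, run Algorithm~\ref{alg:flow} with $k_i=2^{-i}\sqrt t$ at level $\alpha_i=\alpha/\{(i+1)(i+2)\}$, using at least $1/\alpha_i-1$ copies. Reject if any of these tests rejects. This test has level $\alpha$. If $\Delta\le(1-\delta)n$, its Type II error obeys the bound \eqref{eq:flowpower} over $\Theta_k$ for all $k\in[1,\sqrt t]$ simultaneously, with a larger $C=C(\kappa,\delta)$.
\end{corollary}

Two difficulties arise in the proof of Theorem~\ref{thm:flow}. First, the terms $\varphi_j$ involve projections onto large overlapping neighbourhoods. We bound their joint fluctuation by a Gaussian inequality that does not depend on the overlaps. Second, $\varphi$ must remain large along the flow. We show that the flow changes the alternative law little in total variation, over a time long enough for $J_a$ to become large. Thus only moments at the observed data are needed.

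\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Fix $0<\alpha<\alpha'<1$. Suppose $G$ contains a clique of $D\ge0$ background nodes, each adjacent to every target. There is a constant $c>0$, depending only on $(\alpha,\alpha')$, with the following property. Every test of level $\alpha$ over the models in $\Theta_k$ with $r=0$ has power at most $\alpha'$ at some model in $\Theta_k$ with
\[
r^2\ge c\min\Bigl\{1,\frac{\psi_k}{(n-D)_+}\Bigr\}.
\]
For $D=0$, this holds even if the covariate law is known to be standard normal.
\end{theorem}

The case $D=0$ applies to every graph and is essentially the bound of \citet{VV}. Suppose $\psi_k=o(n)$. Theorems~\ref{thm:flow} and~\ref{thm:lower} then identify $(\psi_k/n)^{1/2}$ as the minimax separation rate on each graph with $\Delta\le(1-\delta)n$. The graph having only the edges named in Theorem~\ref{thm:lower} has $\Delta=D$. Consequently, the rate for a known covariate law is attainable on all graphs with target degrees at most $\Delta_n$ \emph{if and only if} $\limsup_n\Delta_n/n<1$.

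\section{Discussion}\label{sec:disc}

Unknown covariate parameters and exact validity together cost only a constant factor in separation, provided that each target retains a fixed fraction of its residual degrees of freedom.

Three questions remain. First, Theorem~\ref{thm:gcrt} splits the sample and needs $\Delta/n$ to be small. We do not know whether a bounded number of rotation sweeps is optimal for all $\Delta\le(1-\delta)n$. Second, our results for the flow CRT concern the exact flow and do not account for numerical integration error. Third, we have not identified the sharp constants.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:valid}}

We first verify \eqref{eq:div}. In column $j$, both $Q_j$ and $y_j$ are constant, and $\nabla_j\rho_j=(y_j-\rho_jU_j)/\|R_j\|$. The field $\|R_j\|y_j-\rho_jR_j$ therefore has divergence $-(d_j-1)\rho_j$, and its inner product with $\nabla_j\rho_j$ is $1-\rho_j^2$. The product rule gives \eqref{eq:div}. Note that $|\varphi|\le t\nu$ and $\|V(x)\|\le\|x\|$.

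Each $V_j$ is orthogonal to $X_j$ and to the columns of $X_{N_j}$. Hence $\Psi$, $p_0$ and $\|x\|$ are constant along trajectories.

For existence, we use an argument in the spirit of \citet{Aiz}. Let $B_j=[X_{N_j},X_j,Y]$ and $f=\sum_{j\text{ active}}\log\det(B_j^\top B_j)$. The set where $f$ is finite is open and has full measure, and $V$ is $C^2$ on it. The gradient of $\log\det(B_j^\top B_j)$ in a target column of $B_j$ has norm $2/\mathrm{dist}$, where $\mathrm{dist}$ is the distance from that column to the span of the others. Under $p_0$, given the other columns, this distance is the norm of a nondegenerate isotropic Gaussian vector, possibly noncentral, of dimension $d_j-1\ge3$. Thus $\|\nabla f\|\in L^2(p_0)$ and $\ip V{\nabla f}\in L^1(p_0)$.

Let $a_\infty(x)$ be the forward lifetime. A change of variables gives, for each $b>0$,
\[
\int\!\!\int_0^{b\wedge a_\infty(x)}|\ip V{\nabla f}|(\Phi_ax)\,da\;p_0(x)\,dx\le b\,e^{bt\nu}\int|\ip V{\nabla f}|\,p_0<\infty .
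\]
So, for almost every $x$, the function $f$ stays bounded along the trajectory on bounded time intervals. A finite lifetime would force $f\to-\infty$, because trajectories are bounded. Negative times are treated in the same way. This proves assertion~1.

Under $H_0$ and given $(Y,X_\cS)$, the pair $(X_\T,a_0)$ has density $kp_0(x)$. Substituting $x=\Phi_ah$ shows that $(H,a_0)$ has density $kp_0(h)J_a(h)$ for $a\in[0,1/k]$. Given $H$, the time $a_0$ therefore has the density used in Step~2. This proves assertion~2. The scores are then exchangeable, which gives assertion~3. \qed

\subsection{Auxiliary results for the power analysis}

Below, $c$ and $C$ are positive constants that depend only on $\kappa$ and, for the flow CRT, on $\delta$. Both tests are invariant under positive rescaling of $Y$ and of the target columns. We therefore take $\sigma=1$ and $\omega_{jj}=1$ for $j\in\T$, and write $\beta=\beta_\T$. By \eqref{eq:class},
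\[
r^2/\kappa\le\|\beta\|^2\le\kappa r^2,\qquad r^2\le\kappa .
\]
We may assume $nr^2\ge C_0\psi_k$ for a large constant $C_0$, and also $\Delta\le n/4$ in Theorem~\ref{thm:gcrt}, since otherwise the claims are trivial. Then $n\ge C_0/\kappa$. Hence $d_j\ge\max(40,cn)$, and all targets are almost surely active.

Let $\cA$ be the support of $\beta$. Put $\pi_j=1$ for $j\in\cA$ and $\pi_j=e^{-\lambda^2/4}$ for $j\in\T\setminus\cA$. The choice of $\lambda$ gives
\begin{equation}\label{eq:pi}
\sum_{j\in\T}\pi_j\le2k^2,\qquad|\cA|\lambda^2\le4\psi_k .
\end{equation}
Let $\Xi_j=\sum_l\omega_{jl}X_l$. This vector is standard normal, independent of $(X_{-j},\varepsilon)$, and satisfies $R_j=Q_j\Xi_j$.

The event $\pV>\alpha$ requires at least $\lfloor\alpha(M+1)\rfloor\ge\alpha M/2$ copies with $T_m\ge T_0$. By Markov's inequality,
\begin{equation}\label{eq:mc}
\PP(\pV>\alpha)\le(2/\alpha)\,\PP(T_1\ge T_0).
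\end{equation}
The same holds conditional on the data and the randomness that generates the hub.

We use standard facts on Gaussian chaos \citep[Chapter~1]{Nualart}. A square-integrable function $F$ of a Gaussian array has an orthogonal expansion $F=\sum_{i\ge0}F^{(i)}$ by Hermite degree. Its energy $\cE(F)=\sum_ii\,\E\|F^{(i)}\|^2$ equals the expected squared norm of its gradient in any system of independent standard Gaussian linear coordinates. Similarly, $\sum_ii^2\,\E\|F^{(i)}\|^2=\E\|\mathcal LF\|^2$, where $\mathcal L$ is the Ornstein--Uhlenbeck generator. Conditional expectation given linear functions of the array preserves each degree. The functions used below have continuous derivatives of the required order outside algebraic sets of codimension at least two, and these derivatives are square-integrable. They therefore lie in the corresponding Gaussian Sobolev spaces.

The first lemma is a relative of the $L^2$ bound for Skorokhod integrals \citep[Proposition~1.3.1]{Nualart}.

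\begin{lemma}[Sums of locally centred terms]\label{lem:var}
Let $W$ have independent $\mathcal N(0,\Lambda^{-1})$ rows, with $\Lambda_{jj}\ge1$ for $j\in\T$ and $\|\Lambda_{\T\T}\|_\op\le K$. Write $\E_j=\E(\,\cdot\mid W_{-j})$. For functions $F,F_j$ of finite energy with values in a Euclidean space,
\[
\sum_{j\in\T}\E\|\nabla_jF\|^2\le K\cE(F),\qquad
\E\Bigl\|\sum_{j\in\T}(F_j-\E_jF_j)\Bigr\|^2\le K\sum_{j\in\T}\cE(F_j).
\]
\end{lemma}

\begin{proof}
Let $I_\T$ be the coordinate projection onto $\T$. The matrices $\Lambda^{1/2}I_\T\Lambda^{1/2}$ and $\Lambda_{\T\T}$ have the same nonzero eigenvalues. Hence $I_\T\preceq K\Lambda^{-1}$, which gives the first inequality.

For the second, let $g=\sum_j(I-\E_j)F_j^{(i)}$, the component of degree $i$ of the sum. The Gaussian Poincar\'e inequality in column $j$ and the first inequality give
\[
\sum_j\E\|(I-\E_j)g\|^2\le\sum_j\E\|\nabla_jg\|^2\le Ki\,\E\|g\|^2 .
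\]
Therefore
\[
\E\|g\|^2=\sum_j\E\ip{F_j^{(i)}}{(I-\E_j)g}\le\Bigl(\sum_j\E\|F_j^{(i)}\|^2\Bigr)^{1/2}\bigl(Ki\,\E\|g\|^2\bigr)^{1/2}.
\]
Thus $\E\|g\|^2\le Ki\sum_j\E\|F_j^{(i)}\|^2$. Sum over $i$.
\end{proof}

Unless stated otherwise, we apply Lemma~\ref{lem:var} with $W=(X,\varepsilon)$ and $K=\kappa$.

\begin{lemma}[Energies of the nodewise statistics]\label{lem:energy}
For every $j\in\T$,
\begin{gather*}
\cE(\varphi_j)\le C(\pi_j+n\beta_j^2),\qquad \cE(z_j^2)\le C(1+n\beta_j^2),\qquad \cE(\ip\varepsilon{V_j})\le Cn,\\
\cE(\widehat w_j)\le C\pi_j/n,\qquad \cE(\widehat\beta_j)\le C/n,\qquad \E\varrho_j^2\le C/n .
\end{gather*}
\end{lemma}

\begin{proof}
We omit the index $j$ where possible.

\smallskip\noindent\textbf{Step 1: Removal of the neighbours.}
Let $A$ be a whitened version of $X_{N_j}$, with $q=|N_j|$ columns. Population regression gives $Y=Ab+\beta_j\Xi+\tau\zeta$ for a fixed vector $b$, where $\zeta$ is standard normal and independent of $(A,\Xi)$. Here $\tau\ge1$ and $\beta_j^2+\tau^2\le\kappa$. The vectors $\Xi,\zeta,\varepsilon$ are linear combinations of the columns of a standard Gaussian matrix $Z$ that has at most three columns and is independent of $A$.

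Each statistic in the lemma has the form $F=f(QZ)$, where $f$ depends only on the Gram matrix of its argument. Hence $\dot f=\nabla f(QZ)$ satisfies $Q\dot f=\dot f$, and $\dot f^\top\dot f$ is a function of $Z^\top QZ$. With $A^+=(A^\top A)^{-1}A^\top$, we have $dQ=-Q\,dA\,A^+-(Q\,dA\,A^+)^\top$. Consequently,
\[
dF=\ip{\dot f}{dZ-dA\,A^+Z}.
\]
The matrix $Z^\top QZ$ is Wishart with $d$ degrees of freedom and independent of $A^+Z$, and $\E(A^+Z)^\top A^+Z=qI/(d-1)$. Thus $\cE(F)=\{1+q/(d-1)\}\E\|\dot f\|^2\le C\,\E\|\dot f\|^2$. It suffices to treat the model with $d$ rows and no neighbours.

\smallskip\noindent\textbf{Step 2: Gradient bounds.}
In that model, put $\upsilon=(\beta_j\Xi+\tau\zeta)/(\beta_j^2+\tau^2)^{1/2}$. Each of $\Xi,\upsilon,\varepsilon$ is standard normal and a $1$-Lipschitz function of $Z$. Let $\Gamma$ be the largest of $\|x\|/\sqrt d$ and $\sqrt d/\|x\|$ over these three vectors. Since $d\ge40$, we have $\E\Gamma^{20}\le C$.

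The Jacobians of $U=\Xi/\|\Xi\|$ and $y=\upsilon/\|\upsilon\|$ have operator norm at most $\Gamma/\sqrt d$. It follows that
\[
\|\nabla z\|\le2\Gamma,\quad |z|\le\Gamma^2\bigl(|\ip U\zeta|+\sqrt d\,|\beta_j|\bigr),\quad \varrho\le C\Gamma^2/\sqrt d,\quad\|\nabla\varrho\|\le C\Gamma^3/d,
\]
where $\ip U\zeta$ is standard normal. Write $\ip\varepsilon{V_j}=-\eta(z)w$ with $w=d^{-1/2}\|\Xi\|\ip\varepsilon{y-\rho U}$. Then $|w|\le\Gamma^2\sqrt d$ and $\|\nabla w\|\le6\Gamma^3$. Using \eqref{eq:eta} and $|z|\le\sqrt d$, we obtain
\begin{gather*}
\|\nabla\varphi_j\|\le C\Gamma(1+|z|)\mathbf 1\{|z|\ge\lambda\},\qquad
\|\nabla\widehat w_j\|\le C\Gamma^3d^{-1/2}\mathbf 1\{|z|\ge\lambda\},\\
\|\nabla\ip\varepsilon{V_j}\|\le C\Gamma^3\sqrt d .
\end{gather*}
The first two bounds hold for $z^2$ and $\widehat\beta_j$, respectively, without the indicators. If $\beta_j=0$, then $\rho$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^d$, so $\PP(|z|\ge\lambda)\le2e^{-\lambda^2/2}=2\pi_j^2$. H\"older's inequality now gives all the claims.
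\end{proof}

\subsection{Proof of Theorem~\ref{thm:gcrt}}

On the second half of the sample, let $E=X_\T-\E(X_\T\mid X_\cS)$ and $\widetilde E=\widetilde X_\T^{(1)}-\E(X_\T\mid X_\cS)$. Put $v=E\beta$ and $\widetilde v=\widetilde E\beta$. Rotations preserve the covariate law. Hence each of $E$ and $\widetilde E$ has independent $\mathcal N(0,\Omega_{\T\T}^{-1})$ rows and is independent of $(X_\cS,\varepsilon)$. We deduce the theorem from the following lemma, which is proved afterwards.

\begin{lemma}[Displacement of the signal]\label{lem:move}
Under the conditions of Theorem~\ref{thm:gcrt}, for every $\epsilon>0$,
\[
\PP(\|v-\widetilde v\|^2\le\epsilon nr^2)\le C\epsilon+C\{(\Delta+1)/n\}^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gcrt}]
Write $Y=Y_0+v$ on the second half, where $Y_0$ is a function of $(X_\cS,\varepsilon)$ and $\E\|Y_0\|^2\le\kappa n$. Then $T_0-T_1=\ip a{\widehat w}$, where $a=(E-\widetilde E)^\top Y$ is independent of $\widehat w$.

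For a standard Gaussian $\nu\times t$ matrix $Z$ and a fixed matrix $B$, Chevet's inequality and Gaussian concentration give $(\E\|ZB\|_\op^4)^{1/4}\le C(\sqrt\nu\|B\|_\op+\|B\|)$ \citep[Sections~5.2 and~8.7]{Ver}. Let $\Pi$ be diagonal with entries in $[0,1]$. Treating $E$ and $\widetilde E$ separately, we obtain
\begin{equation}\label{eq:a}
\begin{aligned}
\E\,a^\top\Pi a&\le2\E\|\Pi^{1/2}(E-\widetilde E)^\top Y_0\|^2+2\E\bigl\{\|(E-\widetilde E)\Pi^{1/2}\|_\op^2\|v\|^2\bigr\}\\
&\le Cn\tr\Pi+C(n+\tr\Pi)nr^2\le Cn(\tr\Pi+nr^2).
\end{aligned}
\end{equation}

On the first half, decompose $\widehat w=\beta+\xi+\xi'$. For $j\in\cA$, take $\xi_j=\widehat\beta_j-\beta_j$ and $\xi'_j=\widehat w_j-\widehat\beta_j$. For $j\notin\cA$, take $\xi_j=\widehat w_j$ and $\xi'_j=0$. Note that $\widehat\beta_j-\beta_j=\ip{R_j}{Y-\beta_jX_j}/\|R_j\|^2$, and that $Y-\beta_jX_j$ is a function of $(X_{-j},\varepsilon)$. Given $(X_{-j},\varepsilon)$, each $\xi_j$ is thus an odd function of $R_j$, so $\E_j\xi_j=0$. Condition on $a$ and apply Lemmas~\ref{lem:var} and~\ref{lem:energy}. With \eqref{eq:a} and \eqref{eq:pi}, this gives
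\[
\E\ip a\xi^2\le\frac Cn\,\E\sum_j\pi_ja_j^2\le C(k^2+nr^2).
\]
If $k=\sqrt t$, then $\xi'=0$. Otherwise $|\cA|\le k$, and \eqref{eq:eta}, \eqref{eq:pi} and Lemma~\ref{lem:energy} give $\E\|\xi'\|^2\le C\psi_k/n$. Applying \eqref{eq:a} to the coordinate projection onto $\cA$ gives $\E\ip a{\xi'}^2\le C\psi_k(k+nr^2)$. Finally,
\[
\ip a\beta=\tfrac12\|v-\widetilde v\|^2+\tfrac12(\|v\|^2-\|\widetilde v\|^2)+\ip{Y_0}{v-\widetilde v}.
\]
Both $v$ and $\widetilde v$ are $\mathcal N_\nu(0,r^2I)$ and independent of $Y_0$, so the last two terms have second moments at most $Cnr^2$.

Since $1\le k\le\psi_k\le nr^2$, these bounds yield
\[
\E\bigl|T_0-T_1-\tfrac12\|v-\widetilde v\|^2\bigr|\le C(\psi_knr^2)^{1/2}.
\]
By Lemma~\ref{lem:move} and Markov's inequality,
\[
\PP(T_1\ge T_0)\le C\epsilon+C\Bigl(\frac{\Delta+1}n\Bigr)^{1/2}+\frac C\epsilon\Bigl(\frac{\psi_k}{nr^2}\Bigr)^{1/2}.
\]
Take $\epsilon=\{\psi_k/(nr^2)\}^{1/4}$, note that $n^{-1/2}\le C\epsilon$, and use \eqref{eq:mc}.
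\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:move}]
We construct a vector $\mathcal B$ of squared norm $O(nr^2)$ whose inner product with $v-\widetilde v$ is of order $nr^2$.

\smallskip\noindent\textbf{Step 1: The update order.}
Write $j\succ l$ if $j$ is updated after $l$. For any elements $x_j$ of a Hilbert space that do not depend on the order,
\begin{equation}\label{eq:order}
\E\sum_{l\in\T}\Bigl\|\sum_{j\succ l}\omega_{jl}x_j\Bigr\|^2\le\kappa^2\sum_{j\in\T}\|x_j\|^2 .
\end{equation}
For a fixed order, this follows from the assumption. For a random order, the term indexed by $l$ has expectation $\frac13\|\sum_{j\ne l}\omega_{jl}x_j\|^2+\frac16\sum_{j\ne l}\omega_{jl}^2\|x_j\|^2$, and we use $\|\Omega_{\T\T}-I\|_\op\le\kappa$. From now on, number the targets in update order. Each calculation is made conditional on the order and then averaged over it.

\smallskip\noindent\textbf{Step 2: Regularity of the projections.}
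We claim that
\begin{equation}\label{eq:proj}
\sum_ii^2\,\E\|P_j^{(i)}\|^2=\E\|\mathcal LP_j\|^2\le C\Delta .
\end{equation}
Write $P_j=AS^{-1}A^\top$ and $d=d_j$, where $A$ is a standard Gaussian $\nu\times q$ matrix and $S=A^\top A$. Since $P_j$ is homogeneous of degree zero, $\mathcal LP_j$ is its Laplacian. Let $x$ be the residual of column $l$ of $A$ on the other columns. As a function of that column, $P_j$ is a constant plus $xx^\top/\|x\|^2$, where $x$ ranges over a space of dimension $d+1$. Its Laplacian in that column is $2\|x\|^{-2}(Q_j-d\,xx^\top/\|x\|^2)$. Moreover, $\|x\|^{-2}=(S^{-1})_{ll}$, and $x/\|x\|^2$ is column $l$ of $AS^{-1}$. Summing over $l$ gives
\[
\mathcal LP_j=2\tr(S^{-1})Q_j-2d\,AS^{-2}A^\top .
\]
Hence $\|\mathcal LP_j\|^2=4d(\tr S^{-1})^2+4d^2\tr S^{-2}\le4d\nu\tr S^{-2}$. The inverse Wishart moment $\E\tr S^{-2}=q(\nu-1)/\{d(d-1)(d-3)\}$ \citep{vR} proves \eqref{eq:proj}. It also shows that the derivatives of $P_j$ up to order two are square-integrable.

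\smallskip\noindent\textbf{Step 3: The nonlinear remainder.}
For $l=0,\ldots,t$, define $h_l=\sum_{j>l}\beta_jP_j\Xi_j$ as a function of the covariate matrix. We claim that
\begin{equation}\label{eq:h}
\E\|h_0\|^2+\sum_{l=1}^t\E\|\nabla_lh_l\|^2\le C\Delta r^2 .
\end{equation}
Since $\Xi_j$ is independent of $X_{-j}$, multiplying a matrix function of $X_{N_j}$ by $\Xi_j$ raises each Hermite degree by one, preserves second moments, and makes $\E_j$ vanish. Thus $\cE(P_j\Xi_j)=\sum_i(i+1)\E\|P_j^{(i)}\|^2\le C\Delta$, by \eqref{eq:proj} and $\|P_j\|^2\le\Delta$. Lemma~\ref{lem:var} then bounds $\E\|h_0\|^2$. Next,
\[
\nabla_lh_l=\sum_{j>l}\omega_{jl}\beta_jP_j+\sum_{j>l}\beta_j(\nabla_lP_j)\Xi_j .
\]
By \eqref{eq:order} with $x_j=\beta_jP_j$, the second moments of the first sum total at most $\kappa^2\Delta\|\beta\|^2$. For the second sum, the two inequalities of Lemma~\ref{lem:var} give
\begin{align*}
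\sum_l\E\Bigl\|\sum_{j>l}\beta_j(\nabla_lP_j)\Xi_j\Bigr\|^2
&\le\kappa\sum_j\beta_j^2\sum_ii\sum_l\E\|\nabla_lP_j^{(i)}\|^2\\
&\le\kappa^2\sum_j\beta_j^2\sum_ii^2\,\E\|P_j^{(i)}\|^2 .
\end{align*}
Together with \eqref{eq:proj}, this proves \eqref{eq:h}.

\smallskip\noindent\textbf{Step 4: Forward and backward martingales.}
Let $X=X^{[0]},\ldots,X^{[t]}$ be the states of the first sweep. Each has the law of $X$. Let $K_l$ be conditional expectation given $(X_{-l},P_lX_l,\|R_l\|)$. These quantities agree at $X^{[l-1]}$ and $X^{[l]}$, and the two states are conditionally i.i.d.\ given them. The first copy is a later state of the same Markov chain. Therefore, if $K_lf=0$:
\begin{itemize}
\item $f(X^{[l]})$ has mean zero given $X^{[0]},\ldots,X^{[l-1]}$;
\item $f(X^{[l-1]})$ has mean zero given $X^{[l]},\ldots,X^{[t]}$ and the first copy.
\end{itemize}

Define $g_l=\sum_{j>l}\beta_jR_j=\sum_{j>l}\beta_j\Xi_j-h_l$, and put $b_l=\sum_{j>l}\omega_{jl}\beta_j$ and $e_l=(I-K_l)h_l$. Since $(I-K_l)\Xi_j=\omega_{jl}R_l$, we have $(I-K_l)g_l=b_lR_l-e_l$. As $K_lg_l$ is unchanged by update $l$,
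\[
g_{l-1}(X^{[l-1]})-g_l(X^{[l]})=\{(\beta_l+b_l)R_l-e_l\}(X^{[l-1]})-\{b_lR_l-e_l\}(X^{[l]}).
\]
Sum over $l$, using $g_t=0$ and $\sum_j\beta_j\Xi_j(X)=E\,\Omega_{\T\T}\beta$. This gives
\begin{equation}\label{eq:decomp}
E\,\Omega_{\T\T}\beta=\mathcal B-\mathcal F+\mathcal R,
\end{equation}
where
\begin{gather*}
\mathcal B=\sum_l(\beta_l+b_l)R_l(X^{[l-1]}),\qquad\mathcal F=\sum_lb_lR_l(X^{[l]}),\\
\mathcal R=h_0(X)-\sum_le_l(X^{[l-1]})+\sum_le_l(X^{[l]}).
\end{gather*}
Since $K_lR_l=K_le_l=0$, each of the four sums has orthogonal terms. The conditioning in $K_l$ includes $X_{-l}$, so the Poincar\'e inequality gives $\E\|e_l\|^2\le\E\|\nabla_lh_l\|^2$. Also, $\E\sum_lb_l^2\le Cr^2$ by \eqref{eq:order}. With \eqref{eq:h}, we obtain
\begin{equation}\label{eq:BR}
\E\|\mathcal B\|^2\le Cnr^2,\qquad\E\|\mathcal R\|^2\le C\Delta r^2 .
\end{equation}

\smallskip\noindent\textbf{Step 5: Conclusion.}
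By \eqref{eq:decomp},
\[
\ip{\mathcal B}{v-\widetilde v}=\ip{E\,\Omega_{\T\T}\beta}{v}+\ip{\mathcal F}v-\ip{\mathcal B}{\widetilde v}-\ip{\mathcal R}v .
\]
The first term is a sum over independent rows, with mean $\nu\|\beta\|^2$ and variance at most $Cnr^4$. The second is a forward martingale, because $v$ is a function of $X^{[0]}$. The third is a backward martingale, because $\widetilde v$ is a function of the copy and $X_\cS$. Under either conditioning in Step~4, $R_l$ has covariance $\|R_l\|^2Q_l/d_l$. By Cauchy--Schwarz, $\E(\|R_l\|^2\|v\|^2)/d_l\le Cnr^2$, and likewise for $\widetilde v$. Both martingales therefore have second moment at most $Cnr^4$. Bounding the last term by \eqref{eq:BR}, we get
\[
\E\bigl|\ip{\mathcal B}{v-\widetilde v}-\nu\|\beta\|^2\bigr|\le C\{n(\Delta+1)\}^{1/2}r^2 .
\]
Thus $\|\mathcal B\|\,\|v-\widetilde v\|\ge\nu\|\beta\|^2/2$ outside an event of probability at most $C\{(\Delta+1)/n\}^{1/2}$. Outside that event, $\|v-\widetilde v\|^2\le\epsilon nr^2$ implies $\|\mathcal B\|^2\ge cnr^2/\epsilon$. By \eqref{eq:BR}, the latter has probability at most $C\epsilon$.
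\end{proof}

\subsection{Proofs of Theorem~\ref{thm:flow} and Corollary~\ref{cor:adapt}}

Given $(Y,X_\cS)$, the target matrix has density $p_1(x)\propto p_0(x)e^{-\|\varepsilon\|^2/2}$, where $\varepsilon=Y-x\beta-X_\cS\beta_\cS$. Define
\[
\varphi_j^*=\varphi_j+\beta_j\ip\varepsilon{V_j},\qquad\varphi^*=\sum_{j\in\T}\varphi_j^*,\qquad u=nr^2/k\ge1 .
\]
Since $V_j$ is orthogonal to $\nabla_j\log p_0=-\Xi_j$, the divergence of $p_1V_j$ in column $j$ is $p_1\varphi_j^*$.

\begin{lemma}[Divergence at the observed data]\label{lem:div}
There is a constant $c_0>0$ such that, with $\mu=c_0nr^2$,
\[
\E|\varphi^*|\le Ck\sqrt u,\qquad\E(\mu-\varphi)_+\le Ck\sqrt u .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Put $\ell_a=p_1(\Phi_aX_\T)J_a(X_\T)/p_1(X_\T)$. Differentiation and a change of variables give, for $f\ge0$,
\[
\frac{d\ell_a}{da}=\ell_a\,\varphi^*(\Phi_aX_\T),\qquad
\E\{\ell_af(\Phi_aX_\T)\mid Y,X_\cS\}=\E\{f(X_\T)\mid Y,X_\cS\}.
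\]
Let $b=u^{-3/4}/k$. By Lemma~\ref{lem:div},
\[
\E\sup_{0\le a\le b}|\ell_a-1|\le b\,\E|\varphi^*|\le Cu^{-1/4},\qquad
\E\int_0^b\ell_a\{\mu-\varphi(\Phi_aX_\T)\}_+\,da\le Cu^{-1/4}.
\]
Hence, with probability at least $1-Cu^{-1/4}$, we have $\ell_a\ge1/2$ on $[0,b]$, the last integral is at most $1$, and $a_0\le1/k-b$. On this event, $\log J_a(X_\T)\ge\mu a-2$ for all $a\in[0,b]$.

The inequality $T_1\ge T_0$ means $J_{a_1}(H)\le J_{a_0}(H)$. Since $J_{a_0+a}(H)=J_{a_0}(H)J_a(X_\T)$, on the same event
\begin{align*}
\PP(T_1\ge T_0\mid Y,X,a_0)&\le\frac{J_{a_0}(H)}{k\int_0^{1/k}J_a(H)\,da}\le\frac1{k\int_0^bJ_a(X_\T)\,da}\\
&\le\frac{e^2c_0u}{\exp(c_0u^{1/4})-1}\le Cu^{-3}.
\end{align*}
The conditional form of \eqref{eq:mc} yields, whenever $nr^2\ge C_0\psi_k$,
\begin{equation}\label{eq:fine}
\PP(\pV>\alpha)\le Cu^{-1/4}+Cu^{-3}/\alpha .
\end{equation}
Since $u\ge nr^2/\psi_k$, the theorem follows.
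\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
The levels sum to at most $\alpha$. Given $k$, take the largest $i$ with $k_i\ge k$. Then $k_i<2k$, $\Theta_k\subseteq\Theta_{k_i}$, and $(i+1)k_i\le\psi_{k_i}\le2\psi_k$. We may assume $nr^2\ge2C_0\psi_k$. Then $u=nr^2/k_i\ge(i+1)nr^2/(2\psi_k)\ge i+1$, so $u^{-3}/\alpha_i\le2/(\alpha u)$. Apply \eqref{eq:fine} to test $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:div}]
\textbf{Step 1: The weighted divergence.}
With $(X_{-j},Y)$ fixed, the field $p_1V_j$ is tangent to each sphere on which $P_jX_j$ and $\|R_j\|$ are constant. Its divergence integrates to zero on each such sphere. Thus
\begin{equation}\label{eq:centred}
\E(\varphi_j^*\mid X_{-j},Y)=0 .
\end{equation}
Apply Lemma~\ref{lem:var} with $W=(X,Y)$. The target block of its precision matrix is $\Omega_{\T\T}+\beta\beta^\top$, so we may take $K=\kappa+\kappa^2$. Energies are unaffected by this linear change of coordinates. By Lemma~\ref{lem:energy} and \eqref{eq:pi},
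\[
\E(\varphi^*)^2\le C\sum_j(\pi_j+n\beta_j^2)\le C(k^2+nr^2)\le Ck^2u .
\]

\smallskip\noindent\textbf{Step 2: Conditional means.}
Let $m_j=\E(z_j^2-1\mid X_{-j},\varepsilon)$. The vector $w=Q_j(Y-\beta_jX_j)$ is a function of $(X_{-j},\varepsilon)$, and $Q_jY=w+\beta_jR_j$. Put $\gamma=\beta_j\|R_j\|/\|w\|$ and $\rho_0=\ip{U_j}w/\|w\|$. Then
\[
1-\rho_j^2=\frac{1-\rho_0^2}{1+\gamma^2+2\gamma\rho_0}.
\]
Given $(X_{-j},\varepsilon,\|R_j\|)$, the variable $\rho_0$ is symmetric with second moment $1/d_j$. Set $x=\gamma^2/(1+\gamma^2)$ and $\theta=4x(1-x)\in[0,1]$. Averaging the last display over the sign of $\rho_0$ gives
\[
(1-x)\frac{1-\rho_0^2}{1-\theta\rho_0^2}\le(1-x)\{1-(1-\theta)\rho_0^2\}.
\]
The conditional mean of $z_j^2-1$ is therefore at least $(d_j-1)x-(1-x)\theta\ge(d_j-5)x$. In particular, $m_j\ge0$.

In the notation of the proof of Lemma~\ref{lem:energy}, $w=\tau Q_j\zeta$. By Chebyshev's inequality, $\|w\|^2\le2\kappa d_j$ with probability at least $1-2/d_j$. Independently of $(X_{-j},\varepsilon)$, we have $\|R_j\|^2\ge d_j/2$ with probability at least $1/2$. When both hold, $x\ge\beta_j^2/(5\kappa)$, since $\beta_j^2\le\kappa$. Hence there is $c_1>0$ such that $m_j\ge c_1n\beta_j^2$ with probability at least $1-2/d_j$. Consequently,
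\begin{equation}\label{eq:means}
\E\Bigl(c_1n\|\beta\|^2-\sum_{j\in\cA}m_j\Bigr)_+\le\sum_{j\in\cA}\frac{2c_1n\beta_j^2}{d_j}\le C .
\end{equation}

\smallskip\noindent\textbf{Step 3: The lower bound for $\varphi$.}
Put $c_\lambda=1$ if $\lambda=0$ and $c_\lambda=1/4$ otherwise. Then $\varphi_j\ge c_\lambda(z_j^2-1)-2\lambda^2$. For $\lambda=0$ this is an identity. Otherwise $\lambda\ge2$, and it follows from $\varphi_j\ge z_j\eta(z_j)/2-1$ and $z\eta(z)\ge z^2/2-2\lambda^2$.

Define $F_j=c_\lambda(z_j^2-1-m_j)$ for $j\in\cA$ and $F_j=\varphi_j$ otherwise. By \eqref{eq:pi},
\[
\varphi\ge\frac14\sum_{j\in\cA}m_j-8\psi_k+\sum_{j\in\T}F_j .
\]
Every $F_j$ has mean zero given $(X_{-j},\varepsilon)$. For $j\notin\cA$ this is \eqref{eq:centred}, because $(X_{-j},\varepsilon)$ and $(X_{-j},Y)$ then determine each other. Lemmas~\ref{lem:var} and~\ref{lem:energy} give $\E(\sum_jF_j)^2\le C(k^2+nr^2)\le Ck^2u$. Take $c_0=c_1/(8\kappa)$ and $C_0\ge8/c_0$. Then $c_1n\|\beta\|^2/4-8\psi_k\ge\mu$, and \eqref{eq:means} completes the proof.
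\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\cS_0$ be the clique, $m=(n-D)_+$, and $k'=\lfloor k\rfloor$, so that $\psi_{k'}\ge\psi_k/2$. For $\epsilon\in(0,1)$, put $a^2=(\epsilon/2)\min\{1,\psi_{k'}/m\}$. We work with the uncentred sample
\[
X_\T=X_{\cS_0}B+E,\qquad Y=Eb+(1-\|b\|^2)^{1/2}\varepsilon,
\]
where $X_\cS$, $E$ and $\varepsilon$ have independent standard normal entries. Under the null, $b=0$. Under the alternative, $b$ is uniform over vectors with $k'$ entries equal to $a/\sqrt{k'}$ and all others zero. For every $B$, the covariate law belongs to $\mathcal M_G$, with $\Omega_{\T\T}=I$ and $\Var(Y)=1\le2\sigma^2$. These models thus lie in $\Theta_k$, and the alternatives have $r^2\ge a^2$. Under both hypotheses, give $B$ independent $\mathcal N(0,\varsigma^2)$ entries.

Condition on $X_\cS$, and rotate the rows so that $X_{\cS_0}$ vanishes in the last $m$ rows. Its first $n-m$ rows form a matrix $A$ of full row rank. Given $b$, the two blocks of rows of $(X_\T,Y)$ are independent. The first block is $(AB+E',Y')$, where $Y'$ is standard normal for every $b$. As $\varsigma\to\infty$, the total variation distance between its law and that of $(AB,Y')$ tends to zero. The latter law does not depend on $b$. By dominated convergence, the limiting distance between the two mixtures is at most that between their second blocks.

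The second block consists of $m$ independent rows of $(E,Y)$. Let $f_b$ be the density of one row. Gaussian integration gives $\int f_bf_{b'}/f_0=(1-\ip b{b'})^{-1}$; see \citet{VV} or the proof of Theorem~2 in \citet{LXTH}. For independent draws $b,b'$, we have $\ip b{b'}=a^2O/k'\le1/2$, where the overlap $O$ of their supports is hypergeometric. Its moment generating function is at most that of the corresponding binomial law \citep[Theorem~4]{Hoef}. With $\theta=\epsilon\log(et/k'^2)\ge2ma^2/k'$, the chi-squared divergence of the second blocks satisfies
\[
1+\chi^2=\E(1-a^2O/k')^{-m}\le\E e^{\theta O}\le\exp\Bigl\{\frac{k'^2}t(e^\theta-1)\Bigr\}\le\exp(e\epsilon).
\]
The last step uses $x^\epsilon-1\le\epsilon x$ for $x\ge1$. Choose $\epsilon$ so that $\{\exp(e\epsilon)-1\}^{1/2}<\alpha'-\alpha$. For large $\varsigma$, the average power of any level-$\alpha$ test under the alternative mixture is then below $\alpha'$. When $D=0$, the covariates are standard normal throughout. \qed

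\end{document}
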